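\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Price of the Black Box in Differentially Private Top-$k$ Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private top-$k$ algorithms are usually built as a layer over an existing analytics system, so they see the counts and never the user records. Accuracy is also defined by the counts alone, which suggests that nothing is lost. We show that the loss can be nearly as large as the known upper bounds permit. We construct a family of histograms over $k^{1+o(1)}$ items, with counts at most $n$, on which every $(\eps,\delta)$-differentially private algorithm that sees only the counts has error $\Omega(\sqrt{k}/\eps)$. An algorithm that reads the records has error $O(\ln^2(n/\delta)/\eps)$ on \emph{every} dataset with such a histogram. Users may hold arbitrary sets of items, and nothing is assumed about how the counts are split among them. The lower bound persists when the layer may rerun the system on $n^{1-o(1)}$ adaptively chosen subsets of $n$ users. For top-$1$ selection among $d$ items, we give a second separation that needs no promise on the histogram. For a fixed set of admissible records, the error drops from $\Theta(\ln d/\eps)$ to $O(\ln(n/\delta)/\eps)$, where $n$ can be $O(\ln d/\eps)$. Finally, we show that the gap for releasing counts disappears under pure differential privacy, and that every gap disappears once the counts are exponential in $d$.
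\end{abstract}

\section{Introduction}

Reporting the $k$ most popular items is a basic task for an analytics platform, and differential privacy \cite{DMNS06} is the standard way to do it without exposing any one user. Durfee and Rogers \cite{DR19} proposed a convenient architecture for this task. The existing system computes the counts and is treated as a black box, and a separate layer turns those counts into a private answer. The records are never modified or inspected, even if one user contributes to every count. With $d$ items, the error of this approach scales as $\sqrt{k}\ln d/\eps$.

We ask whether the architecture itself costs anything. Suppose that a private algorithm with access to the records is accurate on every dataset whose histogram lies in some family. Can an algorithm that sees only the histogram do as well?

There are good reasons to expect that it can. The correct answers depend only on the histogram, and an adversary decides which records produce it. For a single count, ignoring the records is known to be without loss of generality \cite{GRS09,GS10}. For top-$k$ selection over all histograms, the black-box error is optimal up to logarithmic factors \cite{BU17,SU17}. The familiar advantage of raw data, bounding each user's contribution, relies on most users contributing little, and the histogram does not guarantee this.

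We show that the answer is nevertheless no. Each of the two factors in $\sqrt{k}\ln d$ can be due entirely to the black box. The reason is that a few records cannot move a histogram in a complicated direction without showing a trace of that direction. On suitable families, an algorithm can follow these traces to an answer on which all nearby datasets agree. Summing the records erases the traces.

\subsection{Related Work}

The usual selection algorithms are functions of the counts. These include the exponential mechanism \cite{MT07}, the large margin mechanism \cite{CHS14}, the limited domain algorithm \cite{DR19}, permute-and-flip \cite{MS20}, one-shot Laplace selection \cite{QSZ21} and gap-adaptive selection \cite{ZW22}. Our lower bounds apply to all of them, and to any variant tuned to our families. Algorithms for set union and domain discovery \cite{GGK20,DJR26} do read the records, and their guarantees depend on the sizes of the users' sets. Other recent work studies selection through restricted noisy interfaces \cite{LM25,AFN26}. In our model the layer receives exact counts and may process them in any way.

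Mechanisms that depend only on the query answer are called \emph{oblivious} in \cite{GRS09}. The geometric theory of linear queries gives near-optimal mechanisms of this kind \cite{HT10,BDKT12}. To our knowledge, no polynomial gap was known for a task defined by the counts when accuracy is required on every dataset with those counts and $\delta\ll 1/n$. The condition on $\delta$ excludes simply publishing a sample of the users.

Our construction combines ideas from other areas. Willett \cite{Wil11} showed that graphs of large girth lack a coarse amenability property, which is the reason they are hard for private algorithms. Arzhantseva, Guentner and \v{S}pakula \cite{AGS12} used mod-$2$ homology covers to embed such graphs in Hilbert space. We compress these covers with Reed--Muller codes, following the short code of Barak et al.\ \cite{BGH12} and using the testing theorem of \cite{BKS10}. Our scores are distances to instability, as in \cite{DL09,TS13}, and our lower bound uses Hadamard queries, as in reconstruction attacks \cite{DY08}.

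\section{Preliminaries}

A \emph{record} is a subset of $[d]$, identified with its indicator vector. A \emph{dataset} $x$ is a finite set of users, each with a distinct identifier and a record. Its histogram $h(x)\in\mathbb{N}^d$ is the sum of its records, and $h_{(k)}$ denotes the $k$-th largest count. Two datasets are \emph{neighbors} if one is obtained from the other by adding a user. We write $\dist(x,x')$ for the least number of additions and removals that turn $x$ into $x'$. This is the unrestricted sensitivity setting of \cite{DR19}.

\begin{definition}[Differential Privacy]
An algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(x)\in S]\le e^{\eps}\Pr[\cM(x')\in S]+\delta$ for all neighbors $x,x'$ and all events $S$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

Our lower bounds use only the consequence $\TV(\cM(x),\cM(x'))\le\eps+\delta$, where $\TV$ is total variation distance.

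\begin{definition}[Black-Box Access]
A \emph{histogram algorithm} is a randomized function of $h(x)$. More generally, a \emph{call} names a set of identifiers and returns the histogram of those users. An \emph{$\ell$-call algorithm} knows the identifiers and accesses the records only through at most $\ell$ adaptively chosen calls.
\end{definition}

\begin{definition}[Accuracy]
A set $O\subseteq[d]$ is \emph{$\alpha$-accurate} for $h$ if $|O|\ge k/2$ and $h_j\ge h_{(k)}-\alpha$ for all $j\in O$.
\end{definition}

Thus our lower bound allows an algorithm to return fewer than $k$ items, as in \cite{DR19}. An estimate of all counts within $\alpha$ yields a $2\alpha$-accurate set of exactly $k$ items.

\section{Main Algorithm and Results}

Our family is $\cF=\{h^v\}$, with one histogram for each vertex $v$ of a graph $G$ of large girth. Let $\cX$ be the set of all datasets whose histogram lies in $\cF$. The records of each $x\in\cX$ determine a small subtree $T(x)$ of $G$ around the vertex of $h(x)$. Algorithm~\ref{alg} looks for a vertex that lies in the trees of all nearby datasets. The graph and the radius $R$ are defined in Section~\ref{sec:family}, and the trees in Section~\ref{sec:upper}. The parameter $\lambda\ge1$ lets this algorithm use a smaller budget than its black-box competitors.

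\begin{algorithm}[h]
\caption{Release from a common vertex}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Any dataset $x$; parameters $\eps,\delta,\lambda,n$.
\State \textbf{Output:} A histogram or $\bot$.
\For{each vertex $p$ of $G$}
\State Let $\cX_p=\{x'\in\cX: p\notin T(x')\}$.
\State Set $q_x(p)=\min\{R/2,\dist(x,\cX_p)\}-\min\{R/2,\dist(x,\cX)\}$.
\EndFor
\State Give weight $\exp(\eps q_x(p)/(4\lambda))$ to each $p$ with $q_x(p)>0$, and weight $4n^3/\delta$ to $\bot$.
\State Sample in proportion to the weights. Return $h^p$ if $p$ is drawn, and $\bot$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $k$ be a sufficiently large power of two, and let $0<\delta\le\eps\le c$, $n\ge(k/\eps)^3$ and $\lambda\ge1$. Suppose that $\Lambda=\lambda\ln(n/\delta)$ is at most $\exp(c\sqrt{\ln k})$. Then there is a family $\cF$ of histograms over $d\le k\exp(C\ln^2\Lambda)$ items, with counts at most $n$, such that:
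\begin{enumerate}
\item Algorithm~\ref{alg} is $(\eps/\lambda,\delta)$-DP. On every dataset it returns either $\bot$ or all $d$ counts within $C\Lambda^2/\eps$. On every dataset whose histogram lies in $\cF$, it returns $\bot$ with probability at most $\delta$.
\item Let $\cM$ be an $(\eps,\delta)$-DP histogram algorithm, or an $(\eps,\delta)$-DP $\ell$-call algorithm with $\ell\le c\eps^2n/(d^2\ln n)$. There is a dataset of $n$ users, with histogram in $\cF$, on which the output of $\cM$ is $(c\sqrt{k}/\eps)$-accurate with probability at most $1/10$.
\end{enumerate}
\end{theorem}

\subsubsection*{Selection Without a Promise}

Theorem~\ref{thm:main} allows arbitrary records and restricts the histogram. We can instead fix the admissible records and require accuracy on all datasets. Both algorithms below know the admissible records, and privacy is required only among datasets of at most $n$ such records.

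\begin{theorem}\label{thm:top1}
There are absolute constants $c,C>0$ and, for infinitely many $d$, a set of $O(d)$ admissible records over $d$ items such that the following holds for $0<\delta\le\eps\le1/80$ and $n\ge C\ln d/\eps$.
\begin{enumerate}
\item There is an $(\eps,\delta)$-DP algorithm, running in time $\mathrm{poly}(d,n)$, that on every dataset returns an item with count at least $h_{(1)}-C\ln(n/\delta)/\eps$, with probability at least $1-\delta-n/\sqrt d$.
\item Every $(\eps,\delta)$-DP histogram algorithm that returns an item has a dataset on which that item has count at most $h_{(1)}-c\ln d/\eps$, with probability at least $4/5$.
\end{enumerate}
\end{theorem}

\subsubsection*{When the Black Box Is Free}

Two features of Theorem~\ref{thm:main} are necessary: the counts cannot be arbitrarily large, and the gap for releasing counts needs $\delta>0$.

\begin{theorem}\label{thm:free}
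Let $\cF$ be any family of histograms, with arbitrary records allowed.
\begin{enumerate}
\item Suppose all counts in $\cF$ are at least $2^d\lceil1/\delta\rceil$. For every $(\eps,\delta)$-DP algorithm $\cM$ there is an $(\eps,2\delta)$-DP histogram algorithm whose output on each $h\in\cF$ is a mixture of outputs of $\cM$ on datasets with histogram $h$.
\item Suppose an $\eps$-DP algorithm returns all counts within $\alpha$, with probability at least $2/3$, on every dataset whose histogram lies in $\cF$. Then an $8\eps$-DP histogram algorithm does the same with error $4\alpha+2/\eps$.
\end{enumerate}
\end{theorem}

\subsection{Accuracy Comparisons}

On every histogram, the peeling exponential mechanism has error $O(\sqrt{k\ln(1/\delta)}\ln d/\eps)$, and error $O(\ln d/\eps)$ when $k=1$ \cite{MT07,DR19}. So the lower bound in Theorem~\ref{thm:main} is the largest possible up to logarithmic factors, and the one in Theorem~\ref{thm:top1} is the largest possible up to a constant.

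For a concrete case of Theorem~\ref{thm:main}, fix $\eps$ and take $n=1/\delta=\lceil k^{\ln k}\rceil$. Then $d=k^{1+o(1)}$. Reading the records gives error $\mathrm{polylog}(k)$, even with a polylogarithmically smaller budget. With $n^{1-o(1)}$ calls the error is still $\Omega(\sqrt k)$.

In Theorem~\ref{thm:top1}, fix $\eps$ and take $n=\Theta(\ln d)$ and $\delta=1/\mathrm{poly}(n)$. The two errors are then $O(\ln\ln d)$ and $\Omega(\ln d)$, and the second is a constant fraction of the number of users.

\subsection{Our Techniques}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item The graph $G$ covers the $k$-dimensional hypercube, and a top-$k$ answer reveals much about the point of the hypercube. Adjacent vertices have nearby histograms, so a black-box algorithm cannot reveal this privately (Lemma~\ref{lem:fano}).
\item Nearby histograms in $\cF$ are joined by a short path in $G$, and the changes in the counts along different nearby edges are almost orthogonal (Lemmas~\ref{lem:decode} and~\ref{lem:embed}). Reed--Muller codes achieve this with only $k^{1+o(1)}$ items.
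\item One record can correlate with only a few of these edges, and $T(x)$ is spanned by the edges with which some record of $x$ correlates. If two datasets are close, the records in which they differ must account for every edge of the path between their vertices. Hence their trees intersect.
\item Pairwise intersecting subtrees of a tree have a common vertex (Lemma~\ref{lem:helly}). It can be selected privately because each tree has only $\mathrm{poly}(n)$ vertices.
\end{enumerate}

\section{Existing Tools}

We begin with the argument that allows the exponential mechanism to run on a data-dependent domain. Versions of it appear in \cite{BNS13,CHS14,DR19}.

\begin{lemma}\label{lem:limited}
Suppose each dataset $x$ has a finite nonempty candidate set $C_x$ with positive weights $w_x$. Suppose that for all neighbors $x,x'$ we have $w_x\le e^{\eps/2}w_{x'}$ on $C_x\cap C_{x'}$ and $w_x(C_x\setminus C_{x'})\le\frac\delta2w_x(C_x)$. Then sampling in proportion to $w_x$ is $(\eps,\delta)$-DP.
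\end{lemma}
\begin{proof}
Let $I=C_x\cap C_{x'}$ and let $P_x$ be the output distribution. We have $w_x(C_x)\ge e^{-\eps/2}w_{x'}(I)\ge e^{-\eps/2}(1-\frac\delta2)w_{x'}(C_{x'})$. Thus $(1-\frac\delta2)P_x(S\cap I)\le e^{\eps}P_{x'}(S)$ for every $S$. Also $P_x(S\setminus I)\le\delta/2$.
\end{proof}

We use two classical graph constructions.

\begin{lemma}[\cite{LU95}]\label{lem:LU}
For every prime power $k$ and odd $\gamma\ge3$ there is a bipartite graph of girth at least $\gamma+5$ whose two sides are copies of $\F_k^\gamma$. Adjacency is defined by polynomial equations of degree at most two in the coordinates of the two endpoints. Every vertex has exactly one neighbor with any given first coordinate.
\end{lemma}

\begin{lemma}[\cite{LPS88}]\label{lem:LPS}
For infinitely many $d$ there is a connected $102$-regular graph on $d$ vertices with girth $\Omega(\ln d)$ and diameter $O(\ln d)$.
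\end{lemma}

The \emph{$t$-moments} of a set $z\subseteq\F_2^m$ are the sums $\sum_{e\in z}P(e)\in\F_2$ over polynomials $P$ of degree at most $t$. By Reed--Muller duality, they all vanish exactly when the indicator of $z$ has degree less than $m-t$. The minimum distance of Reed--Muller codes then gives the following fact:
\begin{equation}\label{eq:RM}
\text{a nonempty set whose $t$-moments vanish has at least $2^{t+1}$ elements.}
\end{equation}
Let $w(z)$ be the size of the smallest set with the same $t$-moments as $z$. This is the Hamming distance from the indicator of $z$ to the polynomials of degree less than $m-t$. In this notation, the optimal testing theorem for Reed--Muller codes reads as follows.

\begin{lemma}[\cite{BKS10}]\label{lem:BKSSZ}
There is an absolute constant $\kappa\in(0,1]$ such that, for all $t<m$ and $z\subseteq\F_2^m$, a uniformly random affine subspace of codimension $t$ contains an odd number of points of $z$ with probability at least $\kappa\min\{1,w(z)/2^t\}$.
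\end{lemma}

\section{The Family of Histograms}\label{sec:family}

In this section we construct the graph $G$ and then assign a histogram to each vertex. We fix the parameters
\[
g=\lfloor10^{-10}/\eps\rfloor,\qquad r=\Big\lceil\frac{32\Lambda}{\eps g}\Big\rceil,\qquad R=gr,\qquad s=\lceil8r^2/\kappa\rceil,
\]
and let $t$ be the integer with $8s\le2^t<16s$. We take $c\le10^{-10}$, so that $g=\Theta(1/\eps)$, $r=O(\Lambda)$, $s=O(\Lambda^2)$ and $t=O(\ln\Lambda)$. Each edge of $G$ will change each count by $g$. Datasets within distance $R$ will have vertices within distance $s$.

\subsection{A Graph That Remembers Moments}

Let $G_0$ be the graph of Lemma~\ref{lem:LU} with $\gamma=2^t+1$, so its girth exceeds $8s$. Color each edge by the sum of the first coordinates of its endpoints. Every vertex then has exactly one edge of each color $i\in\F_k$. Fixing a basis of $\F_k$ over $\F_2$, we view an edge as a point of $\F_2^m$, where $m=2\gamma\log_2k$. The edges of color $i$ are the common zeros of some polynomials of degree at most two over $\F_2$.

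For a set of edges $z$, let $z_i$ be its edges of color $i$ and let $\partial z$ be its set of odd-degree vertices. We add sets modulo $2$. The \emph{signature} $\sig(z)$ lists the sums of all multilinear monomials of degree at most $t$ over each $z_i$. It is linear in $z$, and its length in bits is
\[
N=k\sum_{j\le t}\binom mj\le k(m+1)^t.
\]

Fix a vertex $o$ of $G_0$. The vertices of $G$ are the pairs $(u,\sig(z))$ with $\partial z=\{o\}+\{u\}$. For each edge $e=uu'$ of $G_0$, we join $(u,\sig(z))$ to $(u',\sig(z+\{e\}))$. We say that this edge \emph{lies over} $e$, and give it the color of $e$.

Every vertex of $G$ has one edge of each color, and a non-backtracking walk in $G$ projects to a non-backtracking walk in $G_0$. Therefore $G$ has girth greater than $8s$, and distinct edges in a ball of radius $s$ lie over distinct edges of $G_0$. Also, $G$ has at most $2^{m+N}\le2^{2N}$ vertices and at most $2^{3N}$ edges.

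For vertices $v=(u,\sig(z))$ and $v'=(u',\sig(z'))$, define
\[
W(v,v')=\sum_{i\in\F_k}\min\{w(z_i+z'_i),2^t\}.
\]
This depends only on the signatures.

\begin{lemma}\label{lem:decode}
If $W(v,v')\le s$, then $v$ and $v'$ are joined by a path of length $W(v,v')$.
\end{lemma}
\begin{proof}
Let $y_i\subseteq\F_2^m$ be a smallest set with the same $t$-moments as $z_i+z_i'$. Since $s<2^t$, we have $\sum_i|y_i|=W(v,v')\le s$.

We first show that $y_i$ consists of edges of color $i$. Let $P$ be one of the polynomials defining that color class. For every $Q$ of degree at most $t-2$,
\[
\sum_{e\in y_i}P(e)Q(e)=\sum_{e\in z_i+z_i'}P(e)Q(e)=0 .
\]
So the set $\{e\in y_i:P(e)=1\}$ has vanishing $(t-2)$-moments. It has fewer than $2^{t-1}$ elements, so it is empty by \eqref{eq:RM}. Hence $y=\bigcup_iy_i$ is a set of $W(v,v')$ edges with $\sig(y)=\sig(z+z')$.

Next we identify $\partial y$. Summing a polynomial over the vertices of $\partial y$ on one side of $G_0$ is the same as summing it over the corresponding endpoints of the edges of $y$. So on each side, $\partial y$ and $\partial(z+z')=\{u\}+\{u'\}$ have the same $t$-moments. Their difference has at most $s+2$ vertices on each side, so it is empty by \eqref{eq:RM}.

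Finally, $y$ is too small to contain a cycle. A forest whose set of odd-degree vertices is $\{u\}+\{u'\}$ is a path from $u$ to $u'$, and is empty if $u=u'$. Lifting this path from $v$, we end at $(u',\sig(z+y))=v'$.
\end{proof}

\subsection{From Vertices to Counts}

For a map $f$ from vertices to $\mathbb{Z}^{d_0}$, let $D_e$ denote the change in $f$ along the edge $e$, which is defined up to sign. On $\mathbb{R}^{d_0}$ we use the normalized inner product $\langle a,b\rangle=\frac1{d_0}\sum_ja_jb_j$.

\begin{lemma}\label{lem:embed}
There is such a map with $3\cdot4^tN\le d_0=O(4^tN)$ and $\|f(v)\|_\infty\le k2^t$ for which:
\begin{enumerate}
\item[(a)] $D_e\in\{-1,1\}^{d_0}$ for every edge $e$;
\item[(b)] $|\langle D_e,D_{e'}\rangle|\le1/(4s)$ whenever $e,e'$ lie over distinct edges of $G_0$;
\item[(c)] $W(v,v')\le(8/\kappa)\|f(v)-f(v')\|_\infty^2$ for all vertices $v,v'$.
\end{enumerate}
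\end{lemma}
\begin{proof}
We choose the coordinates independently. For coordinate $j$, draw a uniformly random surjective linear map $L:\F_2^m\to\F_2^t$ and independent uniform signs $\xi_{i,b}$ for $i\in\F_k$, $b\in\F_2^t$. Set
\[
f_j(u,\sig(z))=\sum_{i,b}\xi_{i,b}\cdot\big(|z_i\cap L^{-1}(b)|\bmod2\big).
\]
The indicator of $L^{-1}(b)$ has degree $t$, so this is determined by $\sig(z)$. Call the pairs $(i,b)$ \emph{buckets}. An edge flips the parity of exactly one bucket, which proves (a).

Two distinct edges of $G_0$ share a bucket with probability at most $2^{-t}$. When they do not, the corresponding increments are independent signs given $L$. Thus $|\E\langle D_e,D_{e'}\rangle|\le2^{-t}$. By Hoeffding's inequality, $|\langle D_e,D_{e'}\rangle|\le2^{1-t}\le1/(4s)$ except with probability $2\exp(-d_04^{-t}/2)$.

For (c), fix $v,v'$ with $W=W(v,v')>0$. Given $L$, the difference $f_j(v)-f_j(v')$ is a sum of $Z$ independent signs, where $Z$ counts the buckets in which $z+z'$ is odd. Replacing each $z_i+z_i'$ by a smallest set with the same moments shows that $Z\le W$ always. Lemma~\ref{lem:BKSSZ} gives $\E Z\ge\kappa W$. Hence $Z\ge\kappa W/2$ with probability at least $\kappa/2$. By the Paley--Zygmund inequality, the square of a sum of $Z$ signs is at least $Z/4$ with probability at least $3/16$. So each coordinate satisfies $(f_j(v)-f_j(v'))^2\ge\kappa W/8$ with probability at least $3\kappa/32$, and (c) fails for this pair with probability at most $\exp(-3\kappa d_0/32)$.

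There are at most $2^{6N}$ pairs of edges and $2^{4N}$ pairs of vertices. A union bound finishes the proof when $d_0$ is a large enough constant times $4^tN$.
\end{proof}

We now add the items that compete for the top $k$. For $v=(u,\sig(z))$, let $\beta(v)\in\{-1,1\}^k$ have entries $\beta_i=(-1)^{|z_i|}$. An edge of color $i$ flips $\beta_i$ and no other entry. Let $A$ be a $k\times k$ Hadamard matrix. We use $d=2k+d_0$ items and define
\[
\varphi(v)=\Big(\tfrac12A\beta(v),\ -\tfrac12A\beta(v),\ f(v)-k2^{t+1}\mathbf 1\Big),\qquad h^v=\lfloor n/2\rfloor\mathbf 1+g\,\varphi(v).
\]
We call the first $2k$ items \emph{target items} and the rest \emph{code items}.

The vector $\varphi(v)$ is integral, has entries at most $3k2^t\le d$ in absolute value, and changes by $\pm1$ in every coordinate along an edge. By Lemmas~\ref{lem:decode} and~\ref{lem:embed}(c), distinct vertices have distinct histograms.

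Since $m=O(\Lambda^3)$ and $t=O(\ln\Lambda)$, we have $d\le k\exp(C\ln^2\Lambda)$. Choosing $c$ small enough gives $s\le d\le k^{1.1}$. As $n\ge(k/\eps)^3$, every count satisfies
\begin{equation}\label{eq:central}
|h^v_j-n/2|\le gd+1\le\sqrt n .
\end{equation}

\section{Analysis of the Algorithm}\label{sec:upper}

We now define the trees $T(x)$, show that they are small, and show that nearby datasets share a vertex. For $x\in\cX$, let $v(x)$ be the vertex with $h(x)=h^{v(x)}$.

\begin{definition}
A record \emph{marks} an edge $e$ if its restriction $\omega$ to the code items satisfies $|\langle\omega,D_e\rangle|\ge1/(2r)$. For $x\in\cX$, consider the ball of radius $s$ around $v(x)$, which is a tree. Let $T(x)$ be its smallest subtree that contains $v(x)$ and all edges of the ball that are marked by some record of $x$.
\end{definition}

\begin{lemma}\label{lem:small}
For every $x\in\cX$, the tree $T(x)$ has at most $n^3$ vertices.
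\end{lemma}
\begin{proof}
Suppose a record marks $K\ge1$ edges of the ball, and choose their signs so that the inner products are positive. Since $\langle\omega,\omega\rangle\le1$, Cauchy--Schwarz and Lemma~\ref{lem:embed}(b) give
\[
\frac{K^2}{4r^2}\le\Big\langle\sum_eD_e,\sum_eD_e\Big\rangle\le K+\frac{K^2}{4s}.
\]
As $1/(4r^2)\ge2/s$, this implies $K\le s$. The dataset has at most $dn$ nonempty records, and each marked edge adds at most $s$ vertices. So $T(x)$ has at most $1+dns^2\le n^3$ vertices.
\end{proof}

\begin{lemma}\label{lem:helly}
For every $x\in\cX$ there is a vertex that lies in $T(x')$ for all $x'\in\cX$ with $\dist(x,x')\le R/2$.
\end{lemma}
\begin{proof}
Take any $x_1,x_2\in\cX$ at distance at most $R$, with vertices $v_1,v_2$. Their counts differ by at most $R=gr$, so $W(v_1,v_2)\le8r^2/\kappa\le s$ by Lemma~\ref{lem:embed}(c). By Lemma~\ref{lem:decode} there is a path $P$ of length at most $s$ from $v_1$ to $v_2$.

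On the code items, $h(x_2)-h(x_1)=g\sum_{e\in P}D_e$, with edges oriented along $P$. For each $e\in P$, the inner product of this vector with $D_e$ is at least $g(1-s/(4s))\ge g/2$. The same vector is a signed sum of at most $R$ records of $x_1$ and $x_2$. One of them has inner product at least $g/(2R)=1/(2r)$ with $D_e$ in absolute value. So every edge of $P$ is marked by $x_1$ or by $x_2$.

Let $p$ be the last vertex of $P$ that lies in $T(x_1)$. If $p=v_2$, then $p\in T(x_2)$. Otherwise the next edge of $P$ is not marked by $x_1$, so it is marked by $x_2$, and again $p\in T(x_2)$. Hence $T(x_1)$ and $T(x_2)$ intersect.

The trees $T(x')$ in the statement therefore intersect pairwise. They all lie in the ball of radius $2s$ around $v(x)$, which is a finite tree. By the Helly property for subtrees of a tree, they have a common vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
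Let $x$ be any dataset and let $x^*$ be a nearest member of $\cX$. Scores are nonnegative, and $q_x(p)>0$ implies both $p\in T(x^*)$ and $\dist(x,x^*)<R/2$. So at most $n^3$ vertices are candidates. Every candidate $p$ satisfies $\|h^p-h(x)\|_\infty\le gs+R/2=O(\Lambda^2/\eps)$.

Between neighbors each score changes by at most $2$, so the weight of a common candidate changes by a factor of at most $e^{\eps/(2\lambda)}$. A vertex that is a candidate for only one of the two datasets has weight at most $e^{\eps/(2\lambda)}\le2$ there. Such vertices have total weight at most $2n^3$, which is $\delta/2$ times the weight of $\bot$. Privacy follows from Lemma~\ref{lem:limited}.

If $x\in\cX$, the vertex from Lemma~\ref{lem:helly} has score $R/2$. Its weight is $\exp(\eps R/(8\lambda))\ge(n/\delta)^4$. So $\bot$ is returned with probability at most $4\delta^3/n\le\delta$.
\end{proof}

\section{Lower Bound for Black-Box Algorithms}

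We first show that extra calls are of little use when the counts are split among the users at random. We then show that an algorithm whose output changes little along the edges of $G$ cannot be accurate. Entropies are in bits, and $H(p)$ is the binary entropy function.

\subsection{Calls on Subsets of Users}

Call a histogram \emph{central} if $|h_j-n/2|\le\sqrt n$ for all $j$. Let $X(h)$ be the random dataset on users $1,\dots,n$ in which each item $j$ is independently given to a uniformly random set of $h_j$ users.

\begin{lemma}\label{lem:calls}
Let $\cM$ be an $(\eps,\delta)$-DP $\ell$-call algorithm with $\ell\ge1$, and let $\eta=\sqrt{6\ell\log_2(n+1)/n}$. If $\omega\in\{0,1\}^d$ and both $h$ and $h-\omega$ are central, then
\[
\TV\big(\cM(X(h)),\cM(X(h-\omega))\big)\le2(\eps+\delta)+4d\eta .
\]
\end{lemma}
\begin{proof}
View $X(h)$ as an $n\times d$ matrix. The \emph{view} of $\cM$ consists of its coins and the answers to its calls. The matrices consistent with a view form a product set over the columns, so the columns remain independent given the view. Let $p_{uj}$ be the conditional probability that entry $(u,j)$ is $1$.

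Column $j$ has entropy $\log_2\binom n{h_j}\ge nH(h_j/n)-\log_2(n+1)\ge n-4-\log_2(n+1)$, where we used $H(p)\ge4p(1-p)$. The view is determined by the coins, the other columns, and $\ell$ numbers in $\{0,\dots,n\}$ computed from column $j$. So it lowers this entropy by at most $\ell\log_2(n+1)$. By subadditivity and the inequality $1-H(p)\ge(2p-1)^2/2$,
\[
\frac12\sum_{u}\E(2p_{uj}-1)^2\le4+(\ell+1)\log_2(n+1)\le3\ell\log_2(n+1).
\]
Thus $\E|2p_{uj}-1|\le\eta$ on average over $u$.

Now condition on user $u$ having the record $\omega$. Each entry takes each value with prior probability at most $(1+\eta)/2$. By Bayes' rule and the independence of the columns, the conditioning multiplies the probability of a view by at least
\[
\prod_j\frac{1-|2p_{uj}-1|}{1+\eta}\ge1-\sum_j\big(|2p_{uj}-1|+\eta\big).
\]
So on average over $u$, it changes the distribution of the view by at most $2d\eta$ in total variation. The same holds for $X(h-\omega)$ conditioned on user $u$ having the empty record.

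In the two conditioned datasets, the other users have the same joint distribution. So these datasets can be coupled to differ by one removal and one addition, which costs at most $2(\eps+\delta)$. The triangle inequality, averaged over $u$, gives the claim.
\end{proof}

\subsection{Stable Algorithms Are Inaccurate}

\begin{lemma}\label{lem:fano}
Let $O_v$ be a random set of items for each vertex $v$, with $\TV(O_v,O_{v'})\le10^{-9}$ for all adjacent $v,v'$. Let $\theta=\sqrt k/1000$. For a uniformly random $v$, the set $O_v$ is $g\theta$-accurate for $h^v$ with probability at most $1/10$.
\end{lemma}
\begin{proof}
Write $O=O_v$ and $\beta=\beta(v)$. The edges of color $i$ form a perfect matching that flips only $\beta_i$, so $\beta$ is uniform. Let $e_i$ be the undirected edge of color $i$ at $v$. It determines all other entries of $\beta$, and $\beta_i$ is uniform given $e_i$. By the chain rule and the inequality $H(p)\ge1-|2p-1|$,
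\[
H(\beta\mid O)\ge\sum_iH(\beta_i\mid e_i,O)\ge k(1-10^{-9}).
\]
Hence $I(\beta;O)\le10^{-9}k$.

Let $Y$ be the sum of $\varphi_j(v)$ over the target items $j\in O$. Then $Y=\frac12y^\top A\beta$ for some $y\in\{-1,0,1\}^k$ determined by $O$, and $\|\frac12A^\top y\|_2\le k/2$. If $O$ and $\beta$ were independent, Hoeffding's inequality would give $\Pr[Y\ge\theta k/4]\le\exp(-\theta^2/8)$. Fano's inequality therefore gives, for large $k$,
\[
\Pr[Y\ge\theta k/4]\le\frac{I(\beta;O)+1}{\theta^2/8}\le\frac1{20}.
\]

Let $B$ be the number of target items with $|\varphi_j(v)|\le\theta$. Each target entry is a centered binomial variable whose point probabilities are at most $1/\sqrt k$. So $\E B\le2k(2\theta+1)/\sqrt k\le0.006k$, and $\Pr[B>k/8]\le1/20$.

At least $k$ target items have $\varphi_j\ge0$, so every item of a $g\theta$-accurate set has $\varphi_j\ge-\theta$. Code items have $\varphi_j\le-k2^t$, so such a set contains only target items. If $O$ is accurate and $B\le k/8$, then $Y\ge\theta(|O|-2B)\ge\theta k/4$. The two probability bounds complete the proof.
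\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Since $\eps^2n\ge k^3$, $d\le k^{1.1}$ and $\ln n\le\Lambda$, the bound on $\ell$ exceeds $1$ for large $k$. So a histogram algorithm is a special case, and we may assume $\ell\ge1$. For $c$ small enough, the bound on $\ell$ gives $4d\eta\le\eps$. The right side of Lemma~\ref{lem:calls} is then at most $5\eps$.

For adjacent $v,v'$, we can pass from $h^v$ down to the coordinatewise minimum of $h^v$ and $h^{v'}$, and then up to $h^{v'}$. This takes $2g$ steps, each of which subtracts or adds a vector in $\{0,1\}^d$. All histograms along the way are central by \eqref{eq:central}. Hence $O_v=\cM(X(h^v))$ satisfies $\TV(O_v,O_{v'})\le10g\eps\le10^{-9}$.

By Lemma~\ref{lem:fano} and averaging, there is a dataset of $n$ users in $\cX$ on which $\cM$ is $g\theta$-accurate with probability at most $1/10$. Finally, $g\theta\ge c\sqrt k/\eps$ for $c$ small enough.
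\end{proof}

\section{Selection Without a Promise}

We now prove Theorem~\ref{thm:top1}. The items are the vertices of the graph in Lemma~\ref{lem:LPS}, and all distances in this section are graph distances. Let $\rho=\Theta(\ln d)$ be the largest integer for which the girth exceeds $16\rho$. A ball of radius $\rho$ has at most $\sqrt d$ vertices.

For a directed edge $(a,b)$, define the \emph{cone}
\[
K_{ab}=\{j:\dist(j,b)<\dist(j,a)\le\rho\}.
\]
The admissible records are the cones and their complements. We fix one such description of each record and call its vertex $a$ the \emph{anchor}.

\subsection{An Algorithm That Reads the Records}

Removing $p$ from the ball of radius $4\rho$ around it leaves $102$ \emph{branches}. For a multiset $U$ of vertices in this ball, let $\dep_U(p)$ be the minimum, over the branches, of the number of elements of $U$ outside the branch. Write $\dep_x(p)$ when $U$ consists of all anchors of $x$ in the ball. Adding an element to $U$ increases the depth by $0$ or $1$.

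The candidates are $\bot$ and the pairs $(p,J)$ with $\dep_x(p)\ge1$. Here $J$ is either $\{p\}$ or the set of all vertices in one branch at one distance $i\le\rho$ from $p$. A vertex of positive depth is an anchor or lies on the unique path of length at most $8\rho$ between two anchors. So there are at most $K=1+n^2(8\rho+1)(102\rho+1)$ candidates. Let $\tau=3+\lceil(8/\eps)\ln(2K/\delta)\rceil$, and let $b(x)$ be the number of users who hold the complement of a cone. Define
\[
q_x(p,J)=\min_{j\in J}h_j+3\min\{\tau,\dep_x(p)\},\qquad q_x(\bot)=b(x)+3\tau .
\]
The algorithm samples a candidate with weight $\exp(\eps q_x/8)$. It returns the first element of $J$, or a uniformly random item if the candidate is $\bot$.

\begin{lemma}\label{lem:deep}
Some candidate has score at least $h_{(1)}+\tau$.
\end{lemma}
\begin{proof}
Let $j$ be a top item. If fewer than $2\tau$ anchors are within $\rho$ of $j$, then $h_j\le b(x)+2\tau$ and $\bot$ suffices.

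Otherwise let $U$ be the anchors within $3\rho$ of $j$, so $|U|\ge2\tau$. Start at $p=j$. While $\dep_U(p)<\tau$, step into the branch that holds more than $|U|-\tau$ elements of $U$. The branch behind the walk then holds fewer than $\tau$, so the walk never turns back. It stops within $\rho$ steps, since otherwise fewer than $\tau$ anchors would be within $\rho$ of $j$. At the final vertex, $\dep_x(p)\ge\dep_U(p)\ge\tau$.

Let $(p,J)$ be the candidate with $j\in J$. If $p=j$ we are done. Otherwise take any $j'\in J$. A cone that contains $j$ or $j'$ has its anchor within $3\rho$ of $j$. If that anchor is outside the branch containing $J$, its paths to $j$ and $j'$ have the same length and the same first edge, so the cone contains both. Hence $h_{j'}\ge h_j-\tau$, and the score is at least $h_j+2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top1}, part 1]
Between neighbors the scores change by at most $4$. A candidate of $x$ that is missing for a neighbor has depth $1$, and so has score at most $h_{(1)}+3$. By Lemma~\ref{lem:deep}, all candidates with such a score carry at most a fraction $Ke^{-\eps(\tau-3)/8}\le\delta/2$ of the weight. Lemma~\ref{lem:limited} gives privacy.

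The same bound shows that the sampled score exceeds $h_{(1)}$ with probability at least $1-\delta$. In that case every item of $J$ has count at least $h_{(1)}-3\tau$. If the candidate is $\bot$, then $b(x)\ge h_{(1)}-3\tau$, and a random item has count $b(x)$ unless it is within $\rho$ of an anchor. This has probability at most $n/\sqrt d$. Finally, $\tau=O(\ln(n/\delta)/\eps)$.
\end{proof}

\subsection{Lower Bound for Histogram Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:top1}, part 2]
Let $g=\lfloor1/(80\eps)\rfloor$, let $Q$ be one more than the diameter, and put $\psi_j(a)=\max\{0,\rho-\dist(j,a)\}$. A \emph{step} from $a$ to $b$ consists of $g$ users holding $K_{ab}$ and $g$ users holding the complement of $K_{ba}$. It adds $g+g(\psi_j(b)-\psi_j(a))$ to count $j$. A \emph{pause} consists of $g$ users holding some cone and $g$ users holding its complement. It adds $g$ to every count.

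Fix a vertex $o$. Any walk from $o$ to $v$, padded with pauses to length $Q$, gives a dataset of $2gQ\le n$ users with histogram
\[
h^v_j=gQ+g\big(\psi_j(v)-\psi_j(o)\big).
\]
Let $j_v$ be the output of the histogram algorithm on $h^v$. A shortest walk to $v$ leaves at least one pause, which we can replace by a step to any neighbor $v'$. So $\TV(j_v,j_{v'})\le4g(\eps+\delta)\le1/10$.

Draw a uniformly random directed edge $(v,v')$, and consider the event $\dist(j,v)<\min\{\rho,\dist(j,v')\}$. A vertex within $\rho$ of $j$ has at most one neighbor that is not farther from $j$. So for $j=j_{v'}$ the event has probability at most $1/102$. For $j=j_v$ it has probability at least $\Pr[\dist(j_v,v)<\rho]-1/102$. Thus $\Pr[\dist(j_v,v)<\rho]\le0.12$.

All but $\sqrt d$ vertices are at distance at least $\rho$ from $o$. For large $d$, one of these vertices $v$ therefore has $\dist(j_v,v)\ge\rho$ with probability at least $4/5$. In that event the returned count is at most $gQ$, while item $v$ has count $gQ+g\rho$. The error is at least $g\rho=\Omega(\ln d/\eps)$.
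\end{proof}

\section{When the Black Box Is Free}

The first part of Theorem~\ref{thm:free} hides any one record among many random ones. The second is the standard pairing of a packing bound \cite{HT10} with the exponential mechanism.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For part 1, let $K=\lceil1/\delta\rceil$. Given $h$, first raise every count that is below $2^dK$ to $2^dK$. Neighboring histograms still differ by a vector in $\{0,1\}^d$, and $\cF$ is unchanged. For each record $\omega$ with at least two items, create $N_\omega$ users holding $\omega$, where the $N_\omega$ are independent and uniform on $\{0,\dots,K-1\}$. Complete the histogram to $h$ with users who hold a single item, and run $\cM$. The $i$-th user with record $\omega$ receives an identifier that depends only on $(\omega,i)$.

Now compare $h$ with $h+\omega$. If $\omega$ is a single item, the same random choices give neighboring datasets. If it has at least two items, couple the constructions by adding $1$ to $N_\omega$ modulo $K$. The datasets are then neighbors except with probability $1/K\le\delta$. So the resulting algorithm is $(\eps,2\delta)$-DP.

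For part 2, let $\mathcal P\subseteq\cF$ be a maximal set with pairwise $\ell_\infty$ distances greater than $2\alpha$. Fix any histogram $h$ and integer $r\ge0$, and take a dataset $x_0$ with counts $\max\{0,h_j-r\}$. Each $h'\in\mathcal P$ within $r$ of $h$ is reached by adding at most $2r$ users to $x_0$. So on $x_0$, the given algorithm lands within $\alpha$ of $h'$ with probability at least $\frac23e^{-2\eps r}$. These events are disjoint, so there are at most $\frac32e^{2\eps r}$ such $h'$.

Sample $h'\in\mathcal P$ with weight $\exp(-4\eps\|h-h'\|_\infty)$, which is $8\eps$-DP. Summing by parts, the points at distance at least $a$ from $h$ have total weight at most $3e^{-2\eps a}$. If $h\in\cF$, some point has weight at least $e^{-8\eps\alpha}$. So the error exceeds $4\alpha+2/\eps$ with probability at most $3e^{-4}<1/3$.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that exact counts can be a poor substitute for the records in a private computation, even when the counts determine the correct answer. For top-$k$ selection, the error can grow from polylogarithmic to $\sqrt k$, and rerunning the system on many subsets of users does not repair this. It also follows that a lower bound proved for neighboring histograms need not hold for neighboring datasets of polynomial size.

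Our families are built for the purpose, our algorithms use the identities of the items, and Algorithm~\ref{alg} is not efficient. It would be useful to find conditions, satisfied by typical workloads, under which the black box is provably lossless with polynomially many users. We also leave open whether a gap of order $\sqrt k$ can be achieved in polynomial time, or without a promise on the histogram.

\end{document}
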